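\documentclass[doublecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bbl}{\bar{\boldsymbol{\lambda}}}
\newcommand{\bx}{\mathbf x}
\newcommand{\hbx}{\hat{\mathbf x}}
\newcommand{\tbx}{\tilde{\mathbf x}}
\newcommand{\by}{\mathbf y}
\newcommand{\hby}{\hat{\mathbf y}}
\newcommand{\br}{\mathbf r}
\newcommand{\hbr}{\hat{\mathbf r}}
\newcommand{\bb}{\mathbf b}
\newcommand{\ba}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bu}{\mathbf u}
\newcommand{\bd}{\mathbf d}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\bo}{\mathbf 0}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\allowdisplaybreaks

\begin{document}

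\title{Certification of a Distributed Augmented Lagrangian Method with Optimal Dependence on the Coupling Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Accelerated Distributed Augmented Lagrangian (ADAL) method solves separable convex problems with linear coupling constraints. If each constraint involves at most $q$ agents, its known certificate for an $\epsilon$-optimal and $\epsilon$-feasible point is $O(q/\epsilon)$ iterations. We show that an explicit schedule for the penalty and the two stepsizes lowers this to $O(\sqrt q/\epsilon+q\log q)$, under the same assumptions and with the same local subproblems and communication per iteration. We also prove two lower bounds. Every constant choice of penalty, primal stepsize and dual stepsize needs $\Omega(q/\epsilon)$ iterations as $\epsilon\to0$, however the iterates are averaged, and every schedule needs $\Omega(\sqrt q/\epsilon)$. The complexity of ADAL for small $\epsilon$ is therefore $\Theta(q/\epsilon)$ with constant parameters and $\Theta(\sqrt q/\epsilon)$ with scheduled ones.
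\end{abstract}

\begin{IEEEkeywords}
Augmented Lagrangian methods, distributed optimization, iteration complexity, stepsize schedules.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ecomposition} methods let a network of agents solve a joint optimization problem by alternating local computations with exchanges between neighbors. When such a method runs inside a controller, the number of exchanges must be budgeted beforehand. It then matters how this number grows with the required accuracy, and also with the number of agents that share a constraint.

The Augmented Lagrangian (AL) is a natural basis for these methods, but its quadratic penalty couples the agents. If they all minimize it at once, each treating the others as fixed, the iteration may diverge \cite{HHY}. One remedy is to move only part of the way towards the local minimizers, as in \cite{Rus,HHY} and in the ADAL method of Chatzipanagiotis, Dentcheva and Zavlanos \cite{CDZ}. ADAL uses one stepsize $\tau<1/q$ for the primal and dual updates, where $q$ is the largest number of agents in a constraint. Lee, Chatzipanagiotis and Zavlanos \cite[Theorem 1]{LCZ} proved that, after $k$ iterations with penalty $\rho$ and zero initial auxiliary multiplier, the objective gap plus the infeasibility of the averaged iterate is at most
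\begin{equation}\label{old}
\frac{1}{2k\tau}\Big(\rho R^2+\frac1\rho\Big),
\end{equation}
where $R$ measures the initial distance to a solution. The infimum of \eqref{old} over $\rho$ and $\tau<1/q$ is $qR/k$. We know of no certificate of smaller order for ADAL. Separate primal and dual stepsizes were tried numerically in \cite{CDZ}.

The slowdown caused by short relaxation steps is a recognized drawback, see \cite{HMXY}, and the existing cures change the iteration. They add a large proximal term to the subproblems \cite{DLPY,HMY}, use a different correction step \cite{HMXY}, or turn to dual smoothing \cite{Nes,NS} or primal-dual splitting \cite{CP11,CP16}. The last two approaches give the order $\sqrt qR/k$. We show that the ADAL iteration attains this order too, although none of its primal steps exceeds $1/q$.

Our contributions are as follows.

\noindent 1) We give a parameter schedule under which \eqref{old} improves to
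\begin{equation}\label{new}
\frac{1}{2(k-q\ln 2q)}\Big(q\rho R^2+\frac1\rho\Big)
\end{equation}
for all $k>q\ln 2q$ (Theorem \ref{thm1}). The dual term loses its factor $q$, and the optimized bound falls from order $qR/k$ to $\sqrt qR/k$. The separate bounds on optimality and feasibility in \cite[Theorem 2]{LCZ} improve in the same way (Theorem \ref{thm2}).

\noindent 2) We prove that no constant parameters achieve this, even when the dual stepsize is chosen freely (Theorem \ref{thm3}). In particular, the factor $q$ in \cite{LCZ} cannot be removed by a sharper analysis or a longer constant step. We also prove that no schedule improves on the order $\sqrt qR/k$ (Theorem \ref{thm4}).

\noindent 3) We give explicit parameters and iteration counts. They are optimal up to a constant at high accuracy, and up to a factor $O(\log q)$ at lower accuracy (Propositions \ref{prop1} and \ref{prop2}).

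These results concern ADAL. They match, and do not surpass, the worst-case order of the different methods in \cite{Nes,NS,CP11,CP16}.

The proof of 1) combines the optimality conditions of two consecutive iterations. This device goes back to the multipliers of Zames and Falb \cite{ZF}. It was applied to optimization algorithms in \cite{LRP}, and related merit functions are used for primal-dual splitting in \cite{Upa}. The resulting recursion is estimated much like the proximal AL method in \cite{HMY}. That a schedule alone can improve the order of a method is known for gradient descent \cite{AP}, where the mechanism is occasional long steps. Theorem \ref{thm4} adapts the standard chain construction \cite{Nem,OX}.

\section{Accelerated Distributed AL with a Schedule}

We consider $N$ agents and the problem
\begin{equation}\label{P}
\begin{aligned}
\min_{\bx}~~&F(\bx):=\sum\nolimits_{i=1}^N f_i(\bx_i)\\
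\text{subject to}~~&\sum\nolimits_{i=1}^N\ba_i\bx_i=\bb,\qquad \bx_i\in\X_i,
\end{aligned}
\end{equation}
where $\X_i\subseteq\R^{n_i}$, $\ba_i\in\R^{m\times n_i}$ and $\bb\in\R^m$. Write $\X=\X_1\times\dots\times\X_N$ and $\br(\bx)=\sum_i\ba_i\bx_i-\bb$. Let $q_j$ be the number of agents whose row $[\ba_i]_j$ is nonzero, and let $q=\max_j q_j$. Any larger integer may be used for $q$ below. We discard rows with $q_j=0$ and assume $q\ge2$.

\subsection{Preliminaries: Local ALs and Messages}

The Lagrangian of \eqref{P} is $L(\bx,\bl)=F(\bx)+\la\bl,\br(\bx)\ra$. An agent affects the others only through the product $\ba_i\bx_i$. As in \cite{CZ}, we therefore let agent $i$ update a \emph{message} $\by_i\in\R^m$ that stands for this product. The messages lie in the Euclidean space
\[
\Y=\{(\by_1,\dots,\by_N):[\by_i]_j=0\text{ whenever }[\ba_i]_j=\bo\}.
\]
Define $\bS:\Y\to\R^m$ by $\bS\by=\sum_i\by_i$, with adjoint $\bS^\top$. The Cauchy--Schwarz inequality, applied in each row, gives
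\begin{equation}\label{CS}
\|\bS\by\|^2\le q\|\by\|^2,\qquad \by\in\Y.
\end{equation}
The local AL of agent $i$ is the one introduced in \cite{CDZ}:
\begin{multline*}
\Lambda^i_\rho(\bx_i,\by,\bl)=f_i(\bx_i)+\la\bl,\ba_i\bx_i\ra\\
+\frac\rho2\Big\|\ba_i\bx_i+\sum\nolimits_{l\ne i}\by_l-\bb\Big\|^2 .
\end{multline*}

\subsection{The Scheduled ADAL Algorithm}

\begin{algorithm}[t]
\caption{ADAL with parameters $(\rho_k,\tau_k,\gamma_k)$}\label{alg}
Choose $\bx^0$ and $\bl^0$. Define $\by^0\in\Y$ by
\[
[\by_i^0]_j=[\ba_i\bx_i^0]_j-[\br(\bx^0)]_j/q_j\quad\text{if }[\ba_i]_j\ne\bo .
\]
For $k=0,1,\dots$:
\begin{enumerate}
\item[1.] Each agent computes a minimizer $\hbx_i^k$ of $\Lambda^i_{\rho_k}(\cdot,\by^k,\bl^k)$ over $\X_i$.
\item[2.] Each agent updates and transmits
\[
\by_i^{k+1}=\by_i^k+\tau_k(\ba_i\hbx_i^k-\by_i^k).
\]
\item[3.] The multipliers become
\[
\bl^{k+1}=\bl^k+\gamma_k\Big(\sum\nolimits_i\by_i^{k+1}-\bb\Big).
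\]
\end{enumerate}
\end{algorithm}

Alg.~\ref{alg} states ADAL with a penalty $\rho_k>0$, a primal stepsize $\tau_k\in(0,1]$ and a dual stepsize $\gamma_k>0$. The initialization costs one exchange between neighbors. It projects $(\ba_i\bx_i^0)_i$ orthogonally onto $\{\by\in\Y:\bS\by=\bb\}$. If $\br(\bx^0)=\bo$, it changes nothing, and the constant choice $(\rho,\tau,\rho\tau)$ gives exactly the method of \cite{CDZ,LCZ}.

Our schedule depends on $\rho>0$, $\theta\in(0,\frac12]$ and $M\ge1$. The default values are $\theta=1/q$ and $M=2$. We set
\begin{equation}\label{sched}
\begin{aligned}
\rho_0&=M\rho\sqrt{q/\theta},&
\rho_{k+1}&=(1-\theta)\rho_k+\frac{\theta\rho^2}{\rho_k},\\
\tau_k&=\frac{\theta\rho^2}{\rho_k\rho_{k+1}},&
\gamma_k&=(2-\theta)\rho_{k+1}.
\end{aligned}
\end{equation}
The output after $k$ iterations is the weighted average
\begin{equation}\label{avg}
\tbx^k=\frac1{W_k}\sum_{p=0}^{k-1}\alpha_p\hbx^p,\qquad W_k=\sum_{p=0}^{k-1}\alpha_p,
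\end{equation}
with $\alpha_0=1/\rho_0$ and $\alpha_p=\theta/\rho_p$ for $p\ge1$. Each agent evaluates \eqref{sched} and its part of \eqref{avg} without communication.

With the default values, the penalty decreases from $2q\rho$ to $\rho$, while the primal stepsize increases from order $q^{-3}$ to $1/q$. The limiting dual stepsize is $2q-1$ times the value $\rho/q$ that bounds it in \cite{LCZ}. If such a long dual step is used with constant parameters, the multiplier can overshoot severely. The proof of Theorem \ref{thm3} exploits this overshoot, and the gradual start in \eqref{sched} prevents it.

\subsection{A Motivating Example: Predictive Control with a Shared Resource}

In the distributed model predictive control (MPC) problem of \cite{LCZ}, $\bx_i$ collects the states and inputs of subsystem $i$ over the horizon, and the coupling constraints are the dynamics. Then $q$ is at most one more than the largest number of subsystems that influence another one. Suppose that the subsystems must also meet a common demand, such as a power balance at each sampling time. Each balance equation involves all of them, so $q=N$. For fixed $R$, the certificate \eqref{old} grows linearly in $N$, whereas the optimized leading term of \eqref{new} grows like $\sqrt N$.

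\section{Rate of Convergence}

We work under the assumptions of \cite{LCZ}.
\begin{itemize}
\item[(A1)] Each $f_i:\R^{n_i}\to\R$ is convex, each $\X_i$ is convex and compact, and \eqref{P} is feasible.
\item[(A2)] $L$ has a saddle point $(\bx^*,\bl^*)$ on $\X\times\R^m$.
\item[(A3)] Step 1 of Alg.~\ref{alg} is carried out exactly.
\end{itemize}
Among our upper bounds, only Theorem \ref{thm2} needs (A2). Throughout, $\bx^*$ solves \eqref{P}, $\by^*=(\ba_i\bx_i^*)_i$, and $R>0$ satisfies
\begin{equation}\label{Rdef}
\sum\nolimits_i\|\ba_i(\bx_i^0-\bx_i^*)\|^2\le R^2 .
\end{equation}
Since the initialization is a projection onto an affine set containing $\by^*$, we have $\|\by^0-\by^*\|\le R$. For $\beta>0$ we measure the error by
\[
E_\beta(\bx)=F(\bx)-F(\bx^*)+\beta\|\br(\bx)\| .
\]
The quantity bounded in \eqref{old} and \eqref{new} is $E_1$.

\subsection{Lemmas}

In this section the parameters are those of \eqref{sched}. We begin with their elementary properties.

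\begin{lem}\label{lem1}
The sequence $\rho_k$ is nonincreasing, with $0\le\rho_k-\rho\le(1-\theta)^k\rho_0$. The sequence $\tau_k$ is nondecreasing, with limit $\theta$. Moreover,
\begin{gather}
(1-\tau_k)\rho_{k+1}=(1-\theta)\rho_k,\qquad k\ge0,\label{id}\\
W_k\ge\max\Big\{\frac1{\rho_{k-1}},\ \frac{\theta k-\ln(\rho_0/\rho)}{\rho}\Big\},\qquad k\ge1.\label{W}
\end{gather}
\end{lem}

\begin{IEEEproof}
We have $\rho_0\ge\rho$ and
\[
\rho_{k+1}-\rho=(\rho_k-\rho)(1-\theta-\theta\rho/\rho_k).
\]
If $\rho_k\ge\rho$, the last factor lies in $[0,1-\theta]$. This proves the claims on $\rho_k$, and those on $\tau_k$ follow. Identity \eqref{id} restates \eqref{sched}. It implies $\rho_p\ge(1-\theta)\rho_{p-1}$, so $\alpha_p\ge1/\rho_p-1/\rho_{p-1}$ for $p\ge1$. Summing gives the first bound in \eqref{W}. For the second, sum
\[
\ln\frac{\rho_p}{\rho_{p+1}}\ge1-\frac{\rho_{p+1}}{\rho_p}
=\theta\Big(1-\frac{\rho^2}{\rho_p^2}\Big)\ge\theta-\rho\alpha_p
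\]
over $p=0,\dots,k-1$.
\end{IEEEproof}

We use the notation
\begin{gather*}
\hby^k=(\ba_i\hbx_i^k)_i,\quad \bu^k=\hby^k-\by^*,\quad \bd^k=\hby^k-\by^k,\\
\br^k=\bS\by^k-\bb,\qquad \hbr^k=\br(\hbx^k)=\bS\bu^k,
\end{gather*}
and $\Delta^k=F(\hbx^k)-F(\bx^*)$. Then $\br^0=\bo$, and Step 2 gives
\begin{equation}\label{rec}
\begin{aligned}
\br^{k+1}&=(1-\tau_k)\br^k+\tau_k\hbr^k,\\
\bu^{k+1}-\bu^k&=\bd^{k+1}-(1-\tau_k)\bd^k .
\end{aligned}
\end{equation}
Define
\[
\bg^k=-\rho_k\bd^k-\bS^\top(\bl^k+\rho_k\br^k).
\]
The optimality conditions of Step 1, summed over the agents, state that for all $\bx\in\X$
\begin{equation}\label{opt}
F(\bx)\ge F(\hbx^k)+\la\bg^k,(\ba_i\bx_i)_i-\hby^k\ra .
\end{equation}
Taking $\bx=\bx^*$ shows that
\[
B^k:=\la\bg^k,\bu^k\ra-\Delta^k\ge0 .
\]
Finally, define a constant and an auxiliary multiplier by
\[
c=\frac{(2-\theta)\rho^2}{\theta},\qquad
\bbl^k=\bl^k+\frac{(1-\theta)(2-\theta)}{\theta}\rho_k\br^k .
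\]
Note that $\bbl^0=\bl^0$. The schedule is designed so that the next lemma holds. In its second identity the messages $\by^k$ no longer appear.

\begin{lem}\label{lem2}
For $k\ge0$,
\begin{equation}\label{lbar}
\bbl^{k+1}=\bbl^k+\frac{c\,\theta}{\rho_k}\hbr^k .
\end{equation}
For $k\ge1$,
\begin{multline}\label{filter}
\frac{\bg^k-(1-\theta)\bg^{k-1}}{\rho_k}=-(\bu^k-\bu^{k-1})\\
-\bS^\top\big(\alpha_k\bbl^k+\tau_{k-1}\hbr^{k-1}\big).
\end{multline}
\end{lem}

\begin{IEEEproof}
By Step 3, \eqref{rec} and \eqref{id},
\begin{align*}
\bbl^{k+1}&=\bl^k+\frac{2-\theta}{\theta}\rho_{k+1}\br^{k+1}\\
&=\bl^k+\frac{2-\theta}{\theta}\Big((1-\theta)\rho_k\br^k+\frac{\theta\rho^2}{\rho_k}\hbr^k\Big),
\end{align*}
which is \eqref{lbar}. For $k\ge1$, the same relations give
\begin{align*}
\rho_k\bd^k-(1-\theta)\rho_{k-1}\bd^{k-1}&=\rho_k(\bu^k-\bu^{k-1}),\\
\rho_k\br^k-(1-\theta)\rho_{k-1}\br^{k-1}&=\rho_k\tau_{k-1}\hbr^{k-1},\\
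\bl^k-(1-\theta)\bl^{k-1}&=\theta\bbl^k .
\end{align*}
Substituting these into the definition of $\bg^k$ yields \eqref{filter}.
\end{IEEEproof}

Our merit function is
\[
\phi^k(\bl)=\|\bu^k\|^2-\tau_k\|\hbr^k\|^2+\frac{2B^k}{\rho_k}+\frac1c\|\bbl^{k+1}-\bl\|^2 .
\]
Like the one in \cite{LCZ}, it contains a free multiplier $\bl$. Unlike that one, it measures the distance of the local minimizers from the solution and includes the function values in $B^k$. By \eqref{CS}, $\phi^k(\bl)\ge0$ whenever $\tau_k\le1/q$. Put
\[
C=\frac1{2-\theta}+\frac1{M^2},
\]
and note that $C<1$ when $M\ge2$.

\begin{lem}\label{lem3}
Assume (A1) and (A3), and let $\bl\in\R^m$. Then
\begin{equation}\label{first}
2\alpha_0\big(\Delta^0+\la\bl,\hbr^0\ra\big)+\phi^0(\bl)\le R^2+\frac{C\theta}{\rho^2}\|\bl-\bl^0\|^2 .
\end{equation}
If $k\ge1$ and $\tau_{k-1}\le1/q$, then
\begin{equation}\label{descent}
2\alpha_k\big(\Delta^k+\la\bl,\hbr^k\ra\big)\le\phi^{k-1}(\bl)-\phi^k(\bl).
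\end{equation}
\end{lem}

We prove Lemma \ref{lem3} in Appendix \ref{appA}.

\subsection{Primal Optimality and Feasibility}

The first theorem bounds the objective gap and the infeasibility together. The second separates them.

\begin{thm}\label{thm1}
Assume (A1) and (A3), and run Alg.~\ref{alg} with the schedule \eqref{sched}. For every $\beta>0$ and every $k\ge1$ with $\tau_{k-1}\le1/q$,
\begin{equation}\label{general}
E_\beta(\tbx^k)\le\frac1{2W_k}\Big(R^2+\frac{C\theta}{\rho^2}(\beta+\|\bl^0\|)^2\Big).
\end{equation}
In particular, if $\theta=1/q$ and $k_0=q\ln(Mq)$, then for all $k>k_0$
\begin{equation}\label{main}
E_\beta(\tbx^k)\le\frac1{2(k-k_0)}\Big(q\rho R^2+\frac C\rho(\beta+\|\bl^0\|)^2\Big).
\end{equation}
\end{thm}

\begin{IEEEproof}
By Lemma \ref{lem1}, $\tau_p\le1/q$ for all $p\le k-1$. Add \eqref{first} to the inequalities \eqref{descent} with indices $1,\dots,k-1$, and drop $\phi^{k-1}(\bl)\ge0$. Since $F$ is convex and $\br$ is affine, we obtain for every $\bl$
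\begin{multline}\label{gap}
F(\tbx^k)-F(\bx^*)+\la\bl,\br(\tbx^k)\ra\\
\le\frac1{2W_k}\Big(R^2+\frac{C\theta}{\rho^2}\|\bl-\bl^0\|^2\Big).
\end{multline}
Maximizing over $\|\bl\|\le\beta$ gives \eqref{general}. If $\theta=1/q$, then $\tau_k\le1/q$ for all $k$ and $\rho_0/\rho=Mq$. Hence \eqref{W} gives $W_k\ge(k-k_0)/(q\rho)$, and \eqref{main} follows.
\end{IEEEproof}

\begin{thm}\label{thm2}
Assume (A1)--(A3), use \eqref{sched} with $\theta=1/q$, and let $k>k_0$. With $\delta=\max\{\|\bl^0\|,\|2\bl^*-\bl^0\|\}$,
\begin{align*}
&\text{(a)}& |F(\tbx^k)-F(\bx^*)|&\le\frac{q\rho R^2+C\delta^2/\rho}{2(k-k_0)},\\
&\text{(b)}& \|\br(\tbx^k)\|&\le\frac{\sqrt{Cq}\,R+2C\|\bl^*-\bl^0\|/\rho}{k-k_0}.
\end{align*}
\end{thm}

\begin{IEEEproof}
We choose test multipliers as in \cite{LCZ}. Write $\Delta=F(\tbx^k)-F(\bx^*)$ and $\br=\br(\tbx^k)$. By (A2), $\Delta+\la\bl^*,\br\ra\ge0$.

(a) It follows that $-\Delta\le\Delta+\la2\bl^*,\br\ra$. Apply \eqref{gap} with $\bl=\bo$ and with $\bl=2\bl^*$.

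(b) Suppose $\br\ne\bo$ and put $d=\|\bl^*-\bl^0\|$. For $t>0$, inequality \eqref{gap} with $\bl=\bl^*+t\br/\|\br\|$ gives
\[
(k-k_0)\|\br\|\le\frac{q\rho R^2+C(d+t)^2/\rho}{2t}.
\]
For $t^2=d^2+q\rho^2R^2/C$, the right-hand side equals $C(d+t)/\rho$, which is at most $2Cd/\rho+\sqrt{Cq}\,R$.
\end{IEEEproof}

We leave $\bl^*$ in Theorem \ref{thm2} because the a priori multiplier bound in Theorem 3 of the arXiv version of \cite{LCZ} can fail when local constraints are active. For example, let $\eta>0$ and minimize $x_2$ over $\eta|x_2|\le x_1\le1$ subject to $x_1=0$. That bound equals $1$, but every optimal multiplier is at least $1/\eta$.

\section{Certification of Complexity}

We first establish the limits of what can be certified, and then give iteration counts that approach them. From now on $\bl^0=\bo$. Let $\mathcal P(q,R,\beta)$ be the class of problems \eqref{P}, together with initial points $\bx^0\in\X$, that have degree at most $q$ and satisfy (A1), (A2), \eqref{Rdef} and $\|\bl^*\|\le\beta$.

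\begin{thm}\label{thm3}
Fix $q\ge2$, $R,\beta>0$, and constant parameters $\rho_k=\rho>0$, $\tau_k=\tau\in(0,1]$, $\gamma_k=\gamma>0$. For every sufficiently large $k$ there is an instance in $\mathcal P(q,R,\beta)$, with $\br(\bx^0)=\bo$, on which every convex combination $\bx$ of $\hbx^0,\dots,\hbx^{k-1}$ satisfies
\[
E_\beta(\bx)\ge\frac{q\beta R}{1500\,k}.
\]
\end{thm}

The proof is in Appendix \ref{appB}; we have not optimized the constant. The case $\gamma=\rho\tau$ is the method of \cite{LCZ}. The theorem shows that our initialization, our averaging weights and a free dual stepsize do not suffice for the order $\sqrt q$. The parameters must vary.

\begin{thm}\label{thm4}
For every $q\ge2$, $R,\beta>0$ and $k\ge1$ there is an instance in $\mathcal P(q,R,\beta)$ with the following property. For any parameter sequences in Alg.~\ref{alg}, even adaptive ones, every convex combination $\bx$ of $\hbx^0,\dots,\hbx^{k-1}$ satisfies
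\[
E_\beta(\bx)\ge\frac{\sqrt{2\lfloor q/2\rfloor}\,\beta R}{2(k+1)} .
\]
\end{thm}

\begin{IEEEproof}
Let $n=2k+1$, $a=\lfloor q/2\rfloor$ and $h=R\sqrt{a/(2n)}$. Let $\be_1,\dots,\be_{n+1}$ be the unit vectors of $\R^{n+1}$. Take $n$ groups of $a$ agents. Each agent in group $l$ has a scalar variable in $[-R,R]$, zero cost, and the column $(\be_l-\be_{l+1})/\sqrt2$. Put $\bb=h(\be_1-\be_{n+1})$ and $\bx^0=\bo$. The degree is $2a\le q$. The point with all entries $\sqrt2h/a$ is optimal with $\bl^*=\bo$, and it satisfies \eqref{Rdef} with equality.

An agent returns zero in Step 1 if its own message vanishes and both of its rows have zero residual and zero multiplier. Initially $\br^0=\bl^0=\bo$, and only groups $1$ and $n$ have nonzero messages. Since only adjacent groups share a row, induction shows that $\hbx^p$ and $\by^{p+1}$ vanish in the groups $p+1<l<n-p$. Hence $\bx$ vanishes in group $k+1$. The first $k+1$ entries of $\br(\bx)$ then sum to $-h$, and the last $k+1$ sum to $h$. Therefore
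\[
\|\br(\bx)\|^2\ge\frac{2h^2}{k+1}\ge\frac{aR^2}{2(k+1)^2}.
\]
Since $F=0$, the claim follows.
\end{IEEEproof}

We now select the parameters. They depend only on $q$, $R$, $\beta$ and, in Proposition \ref{prop2}, on $\epsilon$. If $\bx^0\in\X$, one may take for $R$ the diameter of $\X$ times $\max_i\|\ba_i\|$. Define
\[
\kappa=\sqrt q\,\beta R/\epsilon .
\]

\begin{prop}\label{prop1}
Assume (A1) and (A3), and let $\theta=1/q$. The bound \eqref{main} is minimized by
\[
\rho=\frac\beta R\sqrt{\frac Cq}.
\]
With this choice, $E_\beta(\tbx^k)\le\epsilon$ for all $k\ge\sqrt C\kappa+q\ln(Mq)$. For $M=2$ it suffices to perform
\[
k_{\epsilon,1}=\Big\lceil\frac{\sqrt q\,\beta R}{\epsilon}+q\ln2q\Big\rceil
\]
iterations.
\end{prop}

\begin{IEEEproof}
The stated $\rho$ equalizes the two terms in \eqref{main}, whose product does not depend on $\rho$. It gives $E_\beta(\tbx^k)\le\sqrt{Cq}\,\beta R/(k-k_0)$. For $M=2$ we have $C<1$.
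\end{IEEEproof}

For example, if $q=100$, $\beta=1$ and $R/\epsilon=10^4$, then \eqref{old} requires more than $10^6$ iterations, while $k_{\epsilon,1}=100\,530$. As $q$ and $M$ grow, $C$ tends to $1/2$, and the ratio of the leading constants in Proposition \ref{prop1} and Theorem \ref{thm4} tends to $\sqrt2$.

At low accuracy the term $q\ln2q$ dominates. It is then better to decrease the penalty faster and to stop before the primal stepsize exceeds $1/q$.

\begin{prop}\label{prop2}
Assume (A1), (A3) and $1\le\kappa\le q/12$. Let $\theta=1/(3\kappa)$, $M=2$ and $\rho=\sqrt\theta\,\beta/R$. Let $k_{\epsilon,2}$ be the first index $k$ with $\tau_k>1/q$. Then $E_\beta(\tbx^{k_{\epsilon,2}})\le\epsilon$ and
\[
k_{\epsilon,2}\le1+3\kappa\ln(12\kappa).
\]
\end{prop}

\begin{IEEEproof}
The index $K=k_{\epsilon,2}$ exists because $\tau_k\to\theta\ge4/q$. It is positive because $\tau_0\le\theta^2/(4q(1-\theta))<1/q$. From $\tau_K>1/q$ and \eqref{id},
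\[
(1-\theta)^3\rho_{K-1}^2\le\rho_K\rho_{K+1}<\theta q\rho^2 .
\]
By \eqref{general}, \eqref{W} and $\theta\le1/3$,
\[
E_\beta(\tbx^K)\le R^2\rho_{K-1}\le(1-\theta)^{-3/2}\theta\kappa\epsilon\le\epsilon .
\]
Next, $\tau_{K-1}\le1/q$ gives $\rho_{K-1}\ge\sqrt{\theta q}\,\rho\ge2\rho$. By Lemma \ref{lem1},
\[
\tfrac12\sqrt{\theta q}\,\rho\le\rho_{K-1}-\rho\le2e^{-\theta(K-1)}\rho\sqrt{q/\theta}.
\]
Thus $K-1\le\theta^{-1}\ln(4/\theta)$.
\end{IEEEproof}

Together, the propositions certify $O(\kappa\log q)$ iterations for every $\kappa\ge1$, and $O(\kappa)$ once $\kappa\ge q\ln2q$. The count obtained from \eqref{old} is at least $\sqrt q\,\kappa$.

\section{Conclusions}

We determined how the high-accuracy complexity of ADAL depends on the coupling degree $q$. It is linear in $q$ for the best constant parameters, and proportional to $\sqrt q$ for the best schedule. The schedule \eqref{sched} is a scalar recursion that can be computed offline, which suits MPC applications. Our certificates apply to an averaged iterate, and we make no claim about the last one. We also leave open whether a schedule can remove the logarithm in Proposition \ref{prop2} or close the gap in the leading constant.

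\appendices

\section{Proof of Lemma \ref{lem3}}\label{appA}

We start with two estimates on the parameters. From $\rho_{k+1}\le\rho_k$ we get $\tau_k\ge\theta\rho^2/\rho_k^2$. Hence
\begin{equation}\label{a1}
\frac{c\,\theta^2}{\rho_k^2}-\tau_k\le\frac{\theta(1-\theta)\rho^2}{\rho_k^2},\qquad k\ge0 .
\end{equation}
For $k\ge1$ we have $\rho_k\ge(1-\theta)\rho_{k-1}$, so the right-hand side of \eqref{a1} is at most $\tau_{k-1}$. Thus
\begin{equation}\label{a2}
c\alpha_k^2\le\tau_{k-1}+\tau_k,\qquad k\ge1 .
\end{equation}

\emph{Proof of \eqref{descent}.} Apply \eqref{opt} at iteration $k-1$ with $\bx=\hbx^k$. This gives $\Delta^k\ge\Delta^{k-1}+\la\bg^{k-1},\bu^k-\bu^{k-1}\ra$, that is,
\[
\la\bg^{k-1},\bu^k\ra\le\Delta^k+B^{k-1}.
\]
Since $\la\bg^k,\bu^k\ra=\Delta^k+B^k$, it follows that
\[
\la\bg^k-(1-\theta)\bg^{k-1},\bu^k\ra\ge\theta\Delta^k+B^k-(1-\theta)B^{k-1}.
\]
Multiply by $2/\rho_k$, substitute \eqref{filter}, and add $2\alpha_k\la\bl,\hbr^k\ra$ to both sides. Using $B^{k-1}\ge0$ and $(1-\theta)/\rho_k\le1/\rho_{k-1}$, we obtain
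\begin{align}
&2\alpha_k\big(\Delta^k+\la\bl,\hbr^k\ra\big)+\frac{2B^k}{\rho_k}-\frac{2B^{k-1}}{\rho_{k-1}}\notag\\
&\quad\le-2\la\bu^k-\bu^{k-1},\bu^k\ra-2\tau_{k-1}\la\hbr^{k-1},\hbr^k\ra\notag\\
&\qquad-2\alpha_k\la\bbl^k-\bl,\hbr^k\ra .\label{a3}
\end{align}
The first term on the right equals
\[
\|\bu^{k-1}\|^2-\|\bu^k\|^2-\|\bu^k-\bu^{k-1}\|^2 .
\]
By \eqref{CS} and $\tau_{k-1}\le1/q$,
\[
\|\bu^k-\bu^{k-1}\|^2\ge\tau_{k-1}\|\hbr^k-\hbr^{k-1}\|^2 .
\]
The first two terms on the right of \eqref{a3} therefore add up to at most
\[
\|\bu^{k-1}\|^2-\|\bu^k\|^2-\tau_{k-1}\big(\|\hbr^{k-1}\|^2+\|\hbr^k\|^2\big).
\]
By \eqref{lbar}, the third term equals
\[
\frac1c\big(\|\bbl^k-\bl\|^2-\|\bbl^{k+1}-\bl\|^2\big)+c\alpha_k^2\|\hbr^k\|^2 .
\]
Collecting terms,
\begin{multline*}
2\alpha_k\big(\Delta^k+\la\bl,\hbr^k\ra\big)\le\phi^{k-1}(\bl)-\phi^k(\bl)\\
+(c\alpha_k^2-\tau_{k-1}-\tau_k)\|\hbr^k\|^2,
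\end{multline*}
and \eqref{a2} gives \eqref{descent}.

\emph{Proof of \eqref{first}.} Since $\br^0=\bo$, we have $\bg^0=-\rho_0\bd^0-\bS^\top\bl^0$ and $\hbr^0=\bS\bd^0$. Also $\bu^0-\bd^0=\by^0-\by^*$. The identity $\Delta^0+B^0=\la\bg^0,\bu^0\ra$ thus reads
\begin{multline*}
2\alpha_0\big(\Delta^0+\la\bl,\hbr^0\ra\big)+\frac{2B^0}{\rho_0}+\|\bu^0\|^2\\
=\|\by^0-\by^*\|^2-\|\bd^0\|^2+\frac2{\rho_0}\la\bl-\bl^0,\hbr^0\ra .
\end{multline*}
Add $\frac1c\|\bbl^1-\bl\|^2-\tau_0\|\hbr^0\|^2$ to both sides, and expand the square on the right with \eqref{lbar}. This shows that the left-hand side of \eqref{first} equals
\begin{multline*}
\|\by^0-\by^*\|^2+\frac1c\|\bl-\bl^0\|^2-\|\bd^0\|^2\\
+\Big(\frac{c\,\theta^2}{\rho_0^2}-\tau_0\Big)\|\hbr^0\|^2+\frac{2(1-\theta)}{\rho_0}\la\bl-\bl^0,\hbr^0\ra .
\end{multline*}
By \eqref{CS}, $\|\bd^0\|^2\ge\|\hbr^0\|^2/q$. By \eqref{a1} and $\rho_0^2\ge q\rho^2$, the coefficient in parentheses is at most $\theta/q$. The last three terms are therefore at most
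\[
(1-\theta)\Big(\frac2{\rho_0}\la\bl-\bl^0,\hbr^0\ra-\frac{\|\hbr^0\|^2}q\Big)\le\frac q{\rho_0^2}\|\bl-\bl^0\|^2 .
\]
Since $1/c+q/\rho_0^2=C\theta/\rho^2$, this proves \eqref{first}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}\label{appB}

Dividing $F$, the multipliers, $\beta$ and $\gamma$ by $\rho$, we may assume $\rho=1$. Put $R_1=R/\sqrt2$ and $\beta_1=\beta/\sqrt2$.

In every instance below, $F$ is linear, $\bb=\bo$, $\bx^*=\bo$ and $\|\bl^*\|\le\beta$. Thus $E_\beta(\bx)\ge L(\bx,\bl^*)$, and the right-hand side is linear in $\bx$. It suffices to bound $L(\hbx^p,\bl^*)$ from below for each $p<k$. The local sets contain an upper bound $D$. We compute the iterates with $D=\infty$, and then take $D$ finite but so large that the first $k$ iterations are unchanged.

\emph{A two-agent problem.} Let $s,\eta\ge0$ and $|\nu|\le\beta_1$. Agent $i\in\{1,2\}$ has the variable $(v_i,w_i)$, the cost $sw_i-\nu v_i$, and the set
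\[
0\le w_i\le D,\qquad -\eta w_i\le v_i\le D .
\]
The coupling constraints are $v_1=0$, $v_2=0$ and $w_1-w_2=0$. Both agents start at $(0,R_1)$. For $\bl^*=(\nu,\nu,0)$ we have $L(\bx,\bl^*)=s(w_1+w_2)\ge0$, so this instance belongs to $\mathcal P(q,R,\beta)$.

By symmetry the agents have the same iterates $(v^p,w^p)$, and the third residual and multiplier remain zero. Let $\ell^p=\lambda_1^p-\nu$ and $z^p=\ell^p+\gamma(1-\tau)v^p/\tau$. Then $\ell^0=z^0=-\nu$, and Alg.~\ref{alg} becomes
\begin{equation}\label{dyn}
\begin{aligned}
(\hat v^p,\hat w^p)&=\Pi(-\ell^p,\,w^p-s),\\
w^{p+1}&=(1-\tau)w^p+\tau\hat w^p,\\
z^{p+1}&=z^p+\gamma\hat v^p,\\
\ell^{p+1}&=(1-\tau)\ell^p+\tau z^{p+1},
\end{aligned}
\end{equation}
where $\Pi$ is the projection onto $\{w\ge0,\ v+\eta w\ge0\}$. Both inward normals of this cone have a nonnegative second component. Hence $\hat w^p\ge w^p-s$, and so $\hat w^p\ge R_1-(1+\tau p)s$. For any $n\ge1$, the choice $s=R_1/(2(1+\tau n))$ therefore gives
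\begin{equation}\label{drift}
L(\hbx^p,\bl^*)\ge\frac{R^2}{4(1+\tau n)},\qquad p<n .
\end{equation}

\emph{Case 1: $\tau\le2/q$ and $\beta\le R$.} Take $\nu=\eta=0$ and $n=k\ge1/\tau$ in \eqref{drift}. The bound is at least $\beta R/(8\tau k)\ge q\beta R/(16k)$.

\emph{Case 2: $\tau\le2/q$ and $\beta>R$.} We make the multiplier large, and then use it to keep $w$ away from zero.

First let $s=\eta=0$, so that $w^p=\hat w^p=R_1$ and $\hat v^p=\max\{-\ell^p,0\}$. We claim that for a suitable $\nu$, both $\ell^p$ and $z^p$ converge to a number
\begin{equation}\label{H}
H\ge\beta_1\sqrt{\gamma/(8\tau)} .
\end{equation}
If $\gamma\le8\tau$, take $\nu=-\beta_1$. Both sequences are then constant, with $H=\beta_1$.

If $\gamma>8\tau$, take $\nu=\beta_1$. The sequence $z^p$ is nondecreasing. If it ever becomes positive, then $\ell^p$ is eventually positive and $z^p$ is eventually constant. So $z^p$ has a finite limit $H$ in any case, and $\ell^p\to H$ with $\ell^p\ge-\beta_1$. Let $Z=H+\beta_1>0$. By \eqref{dyn}, $\ell^{p+1}-\ell^p\le\tau Z$, whence
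\[
Z=\gamma\sum_{p\ge0}\hat v^p\ge\gamma\sum_{p\ge0}\max\{\beta_1-p\tau Z,0\}\ge\frac{\gamma\beta_1^2}{2\tau Z}.
\]
Thus $Z\ge\beta_1\sqrt{\gamma/(2\tau)}\ge2\beta_1$ and $H\ge Z/2$, which proves \eqref{H}.

Keep this $\nu$, and fix $n$ such that $|\ell^n-H|<H/4$ and $|z^n-H|<H/4$. Now set
\[
\eta=\frac1{32\sqrt{\gamma\tau}\,k},\qquad s=\frac{\eta H}4,\qquad \bar w=7H\sqrt{\frac\tau\gamma}.
\]
Any fixed number of steps of \eqref{dyn} depends continuously on $(s,\eta)$. For large $k$, the two inequalities at index $n$ therefore still hold, and $w^p,\hat w^p\in[R_1/2,2R_1]$ for $p\le n$. We show by induction that for $n\le p<k$
\begin{equation}\label{ind}
\begin{gathered}
H/2\le\ell^p\le2H,\\
z^n-(p-n)\gamma\eta\bar w\le z^p\le z^n,\\
R_1/2\le w^p\le2R_1+2(p-n)\tau\eta H .
\end{gathered}
\end{equation}
This holds for $p=n$; suppose it holds for $p$. By \eqref{H}, $R_1<\beta_1\le3H\sqrt{\tau/\gamma}$, so $w^p\le(6+\frac1{16})H\sqrt{\tau/\gamma}$. For large $k$, uniformly in $p$,
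\[
\mu:=\frac{\ell^p-\eta(w^p-s)}{1+\eta^2}\in[H/4,\,2H].
\]
The projection of $(-\ell^p,w^p-s)$ onto the half-plane $v+\eta w\ge0$ then has second component $w^p-s+\eta\mu\ge w^p>0$. It is therefore also the projection onto the cone. Consequently, for large $k$,
\[
w^p\le\hat w^p\le w^p+2\eta H\le\bar w,\qquad \hat v^p=-\eta\hat w^p .
\]
This gives the last two lines of \eqref{ind} for $p+1$. Since $k\gamma\eta\bar w=7H/32<H/4$, we get $z^{p+1}\in[H/2,2H]$. The first line follows because $\ell^{p+1}$ is a convex combination of $\ell^p$ and $z^{p+1}$.

Hence $\hat w^p\ge R_1/2$ for all $p<k$. By \eqref{H} and $\tau\le2/q$,
\[
L(\hbx^p,\bl^*)\ge sR_1\ge\frac{\beta_1R_1}{128\sqrt8\,\tau k}\ge\frac{q\beta R}{1500\,k}.
\]

\emph{Case 3: $\tau>2/q$.} Consider $q$ agents with variables $(v_i,t_i)$, costs $t_i-\beta v_i$ and sets $\sigma v_i^2/2\le t_i\le D$, where $\sigma>0$. They are coupled by $\sum_iv_i=0$ and start at the origin. The origin is optimal with $\lambda^*=\beta$, and $L(\bx,\lambda^*)=\sum_it_i\ge0$. Put $a=1/(1+\sigma)$ and $\ell^p=\lambda^p-\beta$. The agents have common iterates, with $\hat v^p=-a(\ell^p+(q-1)v^p)$ and
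\[
v^{p+1}=\delta v^p-\tau a\ell^p,\qquad \ell^{p+1}=\ell^p+\gamma qv^{p+1},
\]
where $\delta=1-\tau-\tau a(q-1)$.

Since $\tau q>2$, we can fix $\sigma$ so small that $\delta<-1$. The recursion has determinant $\delta$ and trace $1+\delta-\gamma\tau aq<0$. Its eigenvalues therefore satisfy $\xi_1<-1$ and $0<\xi_2<|\xi_1|$. As $v^0=0$ and $v^1\ne0$, the sequence $v^p$ is a nonzero multiple of $\xi_1^p-\xi_2^p$. Hence
\[
|\hat v^p|=|v^{p+1}-(1-\tau)v^p|/\tau\to\infty ,
\]
and there is an $n\ge1$, independent of $k$, such that $\hat t^p=\sigma(\hat v^p)^2/2\ge1$ for all $p\ge n$.

Place this problem next to the two-agent problem, on disjoint rows, with $\nu=\eta=0$ and with $s$ chosen as in \eqref{drift} for this $n$. The combined instance lies in $\mathcal P(q,R,\beta)$. Both parts contribute nonnegative terms to $L(\cdot,\bl^*)$, so for all $p<k$
\[
L(\hbx^p,\bl^*)\ge\min\Big\{1,\frac{R^2}{4(1+\tau n)}\Big\}.
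\]
This bound does not depend on $k$, and so it exceeds $q\beta R/(1500k)$ for large $k$.\hfill$\blacksquare$

\end{document}
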